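# Dimension Dependence of the Theory-to-Practice Gap: Sharp Sampling Bounds and a Phase Transition at Half the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs and Voigtlaender showed that functions which ReLU networks with $n$ weights approximate at a high rate $n^{-\alpha}$ can be recovered from point samples only at a low rate. Their bounds concern a fixed input dimension $d$. We determine how the number of samples depends on $d$. For bounded depth $L\ge3$, uniform accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(\min\{d,\varepsilon^{-1/\alpha}\})}\ln d$ samples. Their hardness result therefore cannot be strengthened to exponential growth in $d$ at fixed accuracy. Their $L^2$ error bound, in turn, cannot be made independent of $d$. Neither adaptivity nor randomization alone reduces the order $\ln d$. Together they do, and the gain has a phase transition: the optimal order is $\ln d/\ln\ln d$ if $\alpha<\lfloor L/2\rfloor$, and $\ln\ln d$ if $\alpha>\lfloor L/2\rfloor$.

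## 1 Introduction

Deep learning is mostly applied to functions of many variables, on the assumption that these functions are close to networks of moderate size. Grohs and Voigtlaender [GV] asked what this assumption is worth to an algorithm that only sees point samples. They studied the class $U_d$ of functions on $[0,1]^d$ that, for every $n$, lie within $n^{-\alpha}$ of a ReLU network with $n$ nonzero weights. Two of their findings concern the dimension.

A. For depth at least three, uniform recovery on $U_d$ has order of convergence at most $1/d$, however large $\alpha$ is. They interpret this as a curse of dimensionality.

B. Recovery in $L^2$ is possible at an order that does not depend on $d$.

Both statements describe the limit $\varepsilon\to0$ for fixed $d$, with constants that depend on $d$ in an unspecified way. They do not say how many samples a given accuracy costs in a given dimension. In particular, they leave open whether A can be improved to a lower bound exponential in $d$ at fixed accuracy, and whether B can be improved to a bound free of $d$.

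We show that neither improvement is possible, and we find the true growth in $d$. For the most general algorithms, this growth depends on how $\alpha$ compares with half the depth.

### 1.1 Description of results

We assume throughout that the weights of the approximating networks grow at most polynomially. Let $\ell^*\in\{2,3,\dots,\infty\}$ be their maximal depth, and put

$$k^*:=\lfloor \ell^*/2\rfloor,\qquad s:=\min\{d,\varepsilon^{-1/\alpha}\},\qquad \omega(d):=\begin{cases}\ln d/\ln\ln d,&\alpha\le k^*,\\ \ln\ln d,&\alpha>k^*.\end{cases}$$

Let $m_p^{\#}(\varepsilon,d)$ be the least number of samples with which an algorithm of type $\#$ achieves $L^p$ error $\varepsilon$ on $U_d$. The types det and MC are the non-adaptive deterministic and Monte Carlo algorithms of [GV]. The types ad-det and ad-MC may choose each point after seeing the earlier values. Section 2 gives the precise definitions.

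#### 1.1.1 Joint dependence on accuracy and dimension

**Theorem 1.1** (from Theorems 4.1 and 5.1). *Let $3\le\ell^*<\infty$. For all $\varepsilon\le\varepsilon_0$, $d\ge d_0$ and $\#\in\{\text{det},\text{ad-det},\text{MC}\}$,*

$$\varepsilon^{-cs}\ln d\ \le\ m^{\#}_\infty(\varepsilon,d)\ \le\ \varepsilon^{-Cs}\ln d .$$

Thus the exponential growth in $d$ ends at $d\approx\varepsilon^{-1/\alpha}$. Beyond this point the cost grows only logarithmically in $d$, but it is exponential in $\varepsilon^{-1/\alpha}$.

#### 1.1.2 The phase transition

Our main result gives the order of growth in $d$ for all four types of algorithms.

**Theorem 1.2** (from Theorems 4.1, 5.1, 6.1 and 7.1). *Let $2\le\ell^*\le\infty$ and $1\le p\le\infty$, and fix $\varepsilon\le\varepsilon_0$. As $d\to\infty$,*

$$m_p^{\text{det}}(\varepsilon,d)\asymp m_p^{\text{ad-det}}(\varepsilon,d)\asymp m_p^{\text{MC}}(\varepsilon,d)\asymp\ln d,$$

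*whereas*

$$m_p^{\text{ad-MC}}(\varepsilon,d)\asymp\begin{cases}\dfrac{\ln d}{\ln\ln d},&\text{if }\alpha<\lfloor\ell^*/2\rfloor,\\[2mm] \ln\ln d,&\text{if }\alpha>\lfloor\ell^*/2\rfloor.\end{cases}$$

For example, let $\alpha=3/2$. Allowing four layers instead of three raises the cost from $\ln\ln d$ to $\ln d/\ln\ln d$, an almost exponential increase.

The threshold has the following source. Above it, every $f\in U_d$ has a gradient whose Euclidean norm, suitably weighted, is bounded on average independently of $d$. Finite differences at a random point then simulate adaptive compressed sensing of this gradient. Below it, $U_d$ contains random Cantor functions of a single coordinate, and $m$ exact values of such a function carry only $O(m\ln m)$ bits.

#### 1.1.3 Adaptive Monte Carlo algorithms separate the two costs

For adaptive Monte Carlo algorithms, the product in Theorem 1.1 becomes a sum.

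**Theorem 1.3** (from Theorems 6.1 and 7.1). *Let $3\le\ell^*<\infty$ and $\alpha\ne k^*$. For all $\varepsilon\le\varepsilon_0$ and $d\ge d_0$,*

$$\varepsilon^{-cs}+c\,\omega(d)\ \le\ m_\infty^{\text{ad-MC}}(\varepsilon,d)\ \le\ \varepsilon^{-Cs}+\varepsilon^{-C}\omega(d).$$

#### 1.1.4 General comments

- In tractability theory [NW], the curse of dimensionality means exponential growth in $d$ at some fixed accuracy. It never occurs on $U_d$. Weak tractability means $\ln m(\varepsilon,d)=o(d+\varepsilon^{-1})$. For uniform recovery with $3\le\ell^*<\infty$, it holds exactly when $\alpha>1$. This follows from Theorem 4.1 and from the lower bounds with $\varepsilon=1/d$.
- The normalization matters. On the ball of radius $d^\kappa$, $\kappa>0$, accuracy $\varepsilon$ corresponds to accuracy $\varepsilon d^{-\kappa}$ on $U_d$. Under the assumptions of Theorem 1.1, the curse then occurs exactly when $\kappa\ge\alpha$.
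- Unlike the uniform rate in [GV], the threshold in Theorem 1.2 does not depend on how fast the weights grow.
- As in [GV], samples are exact and only their number is counted.
- We do not settle the critical case $\alpha=k^*$ for ad-MC algorithms. There the order lies between $\ln\ln d$ and $\ln d/\ln\ln d$. We also do not match the constants $c$ and $C$ in the exponents.

### 1.2 Related work

#### 1.2.1 Sampling on classes of neural networks

The bounds of [GV] were extended to the ReQU activation in [AG]. They were sharpened in $L^p$ and carried over to neural operators in [GLT]. These works study orders of convergence for a fixed input space.

Berner, Grohs and Voigtlaender [BGV] prove non-asymptotic bounds for classes containing a prescribed architecture. Our factor $\varepsilon^{-cs}$ comes from their device of placing a bump in a subset of the variables.

#### 1.2.2 Functions of few variables and sparse recovery

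DeVore, Petrova and Wojtaszczyk [DPW] and Wojtaszczyk [W] recover functions of a few unknown variables from $O(\ln d)$ samples. Theorem 4.1 is a simple bound of this kind. Random partitions of the variables are standard in learning Boolean juntas [BC], where each value is one bit and $\ln d$ queries are necessary.

Compressed sensing of gradients by finite differences appears in [SV], for smooth functions. The $\ln\ln d$ search in Lemma 6.4 is due to Indyk, Price and Woodruff [IPW].

We also need lower bounds for linear measurements on $\ell^r$ balls with $r<1$. The closest results are the adaptive bound $\ln\ln d$ of Price and Woodruff [PW] for $\ell^2$, and the non-adaptive bound $\sqrt{\ln d}$ of Kunsch, Novak and Wnuk [KNW] for $\ell^1$. They do not cover $r<1$, so we prove what we need in the appendix, following the information recursion of [PW].

#### 1.2.3 Counting linear pieces

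Folding constructions and piece counts for deep networks are known from [T]. The count $n^{\lfloor L/2\rfloor}$ along lines is from [GKNV]. We count along ellipses, in the spirit of Kane's bound on Gaussian surface area [K], and this removes the dimension from the estimate. Our Cantor functions have few distinct shapes on each level, like the $V$-variable fractals of [BHS].

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $\varrho(x)=\max\{x,0\}$. Lipschitz constants refer to the maximum norm. The positive constants $c,C,\varepsilon_0,d_0$ depend only on $\alpha$ and on the growth functions $\boldsymbol\ell,\boldsymbol c$ of Section 2, and may change from line to line. We fix

$$r:=1/(1+\alpha),\qquad B_r^d:=\Big\{v\in\mathbb R^d:\sum_j|v_j|^r\le1\Big\}.$$

### 1.4 Structure of the paper

Section 2 fixes the setting, and Section 3 constructs the hard functions. Sections 4 and 5 give error bounds and hardness results for deterministic or non-adaptive algorithms. Sections 6 and 7 do the same for adaptive Monte Carlo algorithms. One auxiliary proof is postponed to Appendix A.

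## 2 Approximation spaces and sampling complexity in growing dimension

### 2.1 The unit balls

A network with $L\ge1$ layers computes $T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_1$, where $T_lx=A_lx+b_l$ and $\varrho$ acts componentwise. Its weights are the entries of all $A_l$ and $b_l$.

Fix $\alpha>0$ and non-decreasing functions $\boldsymbol\ell:\mathbb N\to\mathbb N_{\ge2}\cup\{\infty\}$ and $\boldsymbol c:\mathbb N\to\mathbb N$, with $\boldsymbol c$ bounded by a polynomial. Put $\ell^*=\sup_n\boldsymbol\ell(n)$. Let $\Sigma_n$ be the set of functions $\mathbb R^d\to\mathbb R$ computed by networks with at most $\boldsymbol\ell(n)$ layers and at most $n$ nonzero weights, each of modulus at most $\boldsymbol c(n)$. Define

$$U_d:=\Big\{f\in C([0,1]^d):\ \|f\|_\infty\le1,\ \ \inf_{g\in\Sigma_n}\|f-g\|_\infty\le n^{-\alpha}\ \text{ for all }n\Big\}.$$

By [GV, Lemma 2.1], this is the unit ball of the approximation space $A^{\alpha,\infty}_{\boldsymbol\ell,\boldsymbol c}([0,1]^d)$.

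Every $g\in\Sigma_n$ is Lipschitz with constant

$$\Lambda_n:=(n\,\boldsymbol c(n))^{\min\{\ell^*,n\}}.$$

Indeed, each $A_l$ has operator norm at most $n\boldsymbol c(n)$, and a network with more than $n$ layers contains a zero matrix. Note that $\ln\Lambda_n$ is always polynomially bounded in $n$, and so is $\Lambda_n$ if $\ell^*<\infty$.

For $f\in U_d$ we fix $f_n\in\Sigma_n$ with $\|f-f_n\|_\infty\le2n^{-\alpha}$. The function $f_n$ depends only on a set $V_n\subset[d]$ of at most $n$ variables. Our algorithms know neither $f_n$ nor $V_n$.

For $V\subset[d]$, let $P_V$ set the coordinates outside $V$ to zero. Deleting columns of $A_1$ shows that $f\circ P_V$, viewed as a function of $|V|$ variables, belongs to $U_{|V|}$.

### 2.2 Algorithms

An adaptive deterministic algorithm with $m$ samples evaluates $y_t=f(x_t)$ for $t\in[m]$, where $x_t$ is a Borel function of $(y_1,\dots,y_{t-1})$. It returns a Borel function of $(y_1,\dots,y_m)$ with values in $L^p([0,1]^d)$, or in $C([0,1]^d)$ if $p=\infty$. It is non-adaptive if the $x_t$ are fixed.

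In a Monte Carlo algorithm, all these maps also depend, jointly measurably, on a random seed. The error of an algorithm $A$ is $\sup_{f\in U_d}\mathbb E\|f-A(f)\|_{L^p}$. Clearly $m_p^\#$ is non-decreasing in $p$, and it is largest for $\#=\text{det}$.

In [GV] the number of samples may depend on the seed and is at most $m$ in expectation. Conditioning on this number being at most $2m$ at most doubles the error, so our theorems also hold under that convention.

We use Bakhvalov's principle, which is a consequence of Fubini's theorem. If every deterministic algorithm with $m$ samples has average error at least $e$ for some random $f\in U_d$, then every Monte Carlo algorithm with $m$ samples has error at least $e$. This holds both with and without adaptivity.

## 3 Richness of the unit balls $U_d$

### 3.1 Linear functions and their localizations

**Lemma 3.1.**

*(a) If $v\in B_r^d$, then $x\mapsto\langle v,x\rangle$ belongs to $U_d$.*

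*(b) Let $\boldsymbol\ell(n_0)\ge3$, $1\le t<d$ and $0<2\delta\le(16n_0t)^{-\alpha}$. For $y\in[0,1]^t$, $|b|\le1$ and $v\in B_r^{d-t}$, the function*

$$f_{y,b,v}(z,x):=\varrho\big(\delta(b+\langle v,x\rangle)-\|z-y\|_1\big),\qquad (z,x)\in[0,1]^t\times[0,1]^{d-t},$$

*belongs to $U_d$. It vanishes wherever $\|z-y\|_1\ge2\delta$.*

*Proof.* We have $\|v\|_1\le1$. Let $v^{(n)}$ retain the $n$ entries of $v$ of largest modulus. The other entries have modulus at most $n^{-1/r}$, so

$$\|v-v^{(n)}\|_1\le n^{-(1-r)/r}=n^{-\alpha}.$$

This proves (a), using networks with one layer.

In (b), the support property and the bound $0\le f_{y,b,v}\le2\delta$ are immediate. For $N<16n_0t$, the zero network therefore has error at most $N^{-\alpha}$.

For $N\ge16n_0t$, put $n=\lfloor N/4\rfloor\ge N/8$. Using the first-layer neurons $\varrho(\pm(z_i-y_i))$ and $\varrho(x_j)$, we compute $f_{y,b,v^{(n)}}$ with three layers and at most $6t+2n+2\le N$ weights, all bounded by $1$. The error is at most $\delta8^\alpha N^{-\alpha}\le N^{-\alpha}$. ∎

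### 3.2 Cantor functions generated by a table

Fix an integer $N\ge24$. A *table* has one *entry* $(j,q,a)$ for each level $j\ge0$, state $q\in[2^j]$ and digit $a\in\{0,\dots,N-1\}$. This entry contains a pair $(\beta,q')\in\{1,2\}\times[2^{j+1}]$.

A table generates half-open intervals as follows. The only interval of level $0$ is $[0,1)$, and it has state $1$. An interval of level $j$ with state $q$ is cut into $N$ equal cells, numbered $0,\dots,N-1$. Each cell is cut into four quarters, numbered $0,\dots,3$. If the entry $(j,q,a)$ contains $(\beta,q')$, then quarter $\beta$ of cell $a$ is an interval of level $j+1$ with state $q'$.

There are $N^j$ intervals of level $j$, each of length $(4N)^{-j}$. Let $g_j$ be the continuous function with $g_j(0)=0$ that has slope $4^j$ on these intervals and slope $0$ elsewhere. All later functions $g_{j'}$ are non-decreasing and agree with $g_j$ outside these intervals. Hence the $g_j$ converge uniformly to a non-decreasing function $g$. Since $g(a/N)=a/N$ for all $a$,

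$$\|g-g_j\|_\infty\le N^{-j},\qquad |g(x)-x|\le1/N. \tag{3.1}$$

We want to compute $g_j$ with $2k$ layers and roughly $N^{j/k}$ weights. The usual sawtooth folding does not do this, because it reverses every second copy of a pattern. We instead wind the interval repeatedly around a triangle in the plane. By positive homogeneity of $\varrho$, a network can reproduce the pattern on one side of the triangle and vanish on the other two.

**Lemma 3.2.** *For every table and all $k,b\in\mathbb N$, the function $g_{kb}$ is computed on $[0,1]$ by a network with $2k$ layers and at most $C_0(8^kN)^b$ nonzero weights, all bounded by $1$. Here $C_0\ge1$ is an absolute constant.*

*Proof.* **Step 1 (A recursion).** Let $0\le l\le k$, and take an interval of level $lb$ with state $q$. Restrict $g_{kb}$ to its closure, rescale domain and range to $[0,1]$, and subtract the identity. The result $H_{l,q}$ depends only on $l$ and $q$, and it vanishes at $0$ and $1$. Moreover $H_{k,q}=0$ and $H_{0,1}(x)=g_{kb}(x)-x$.

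For $l<k$, define $\psi_{l,q}$ in the same way from $g_{(l+1)b}$. It is piecewise linear with $2N^b+1$ pieces, and its slopes have modulus at most $4^b$.

Put $\lambda=(4N)^{-b}$. After rescaling, the descendants of our interval on level $(l+1)b$ are $N^b$ intervals $I=[a_I,a_I+\lambda)$, with states $q(I)$. Then

$$H_{l,q}(x)=\psi_{l,q}(x)+N^{-b}\sum_I\mathbf 1_I(x)\,H_{l+1,q(I)}\Big(\frac{x-a_I}{\lambda}\Big). \tag{3.2}$$

**Step 2 (Winding around a triangle).** For a function $F$ on $[0,1]$, define $\widehat F(u,w)=wF(u/w)$ on the cone $0\le u\le w$, with $\widehat F(0,0)=0$.

Since $\beta\in\{1,2\}$, the open intervals $(a_I-\lambda,a_I+2\lambda)$ are disjoint subsets of $[0,1]$. For each state $q'$ we define a curve $\Gamma_{l,q,q'}$ from $[0,1]$ to the cone. For every $I$ with $q(I)=q'$, it takes the values

$$(0,0),\ (0,\lambda),\ (\lambda,\lambda),\ (0,0)\qquad\text{at}\qquad a_I-\lambda,\ a_I,\ a_I+\lambda,\ a_I+2\lambda,$$

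and it is linear in between. Elsewhere it is zero. Both coordinates have slopes bounded by $1$.

The function $\widehat H_{l+1,q'}$ vanishes where $u=0$ or $u=w$. Thus only the middle side of the triangle contributes to $\widehat H_{l+1,q'}\circ\Gamma_{l,q,q'}$. As $N^{-b}/\lambda=4^b$, equation (3.2) and homogeneity give

$$\widehat H_{l,q}=\widehat\psi_{l,q}+4^b\sum_{q'}\widehat H_{l+1,q'}\circ\widehat\Gamma_{l,q,q'}. \tag{3.3}$$

Define

$$\zeta_{0,1}(x)=(x,1),\qquad \zeta_{l+1,q'}=\sum_q\widehat\Gamma_{l,q,q'}\circ\zeta_{l,q}.$$

By induction, these maps take values in the cone, and for each $x$ and $l$ at most one state $q$ has $\zeta_{l,q}(x)\ne0$. Iterating (3.3) therefore yields

$$4^{-kb}g_{kb}(x)=4^{-kb}x+\sum_{l=0}^{k-1}\sum_q4^{(l-k)b}\,\widehat\psi_{l,q}(\zeta_{l,q}(x)). \tag{3.4}$$

**Step 3 (Counting weights).** Let $F$ be continuous and piecewise linear with $P$ pieces, slopes bounded by $1$, and $F(0)=0$. Then

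$$\widehat F(u,w)=\sum_{i=1}^Pc_i\,\varrho(u-t_iw),\qquad t_i\in[0,1],\quad |c_i|\le2.$$

After splitting each term in two, this takes two layers and at most $6P$ weights bounded by $1$. This applies to $4^{(l-k)b}\psi_{l,q}$ and to the coordinates of the nonzero curves $\Gamma_{l,q,q'}$. For fixed $(l,q)$, these functions have $O(N^b)$ pieces in total.

Layers $2l+1$ and $2l+2$ can thus compute all $\zeta_{l+1,q'}$ from the $\zeta_{l,q}$ and add the $l$-th term of (3.4). The $\zeta_{l,q}$ have nonnegative coordinates, so they pass through $\varrho$ unchanged. The partial sum is carried by its positive and negative parts, and layer $2k$ outputs it.

There are at most $2^{kb}$ pairs $(l,q)$ with $l<k$, so (3.4) costs $O(2^{kb}N^b)$ weights. Adding $4^{kb}$ parallel copies of this network gives $g_{kb}$. ∎

**Lemma 3.3.** *If $\alpha<k^*$, there are $N\ge24$ and $\kappa>0$ such that $x\mapsto\kappa g(x_i)$ belongs to $U_d$ for every table, every $d$ and every $i\in[d]$.*

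*Proof.* Choose an integer $k$ with $\alpha<k\le k^*$, and $n_0$ with $\boldsymbol\ell(n_0)\ge2k$. Choose $N\ge24$ with $N^{k-\alpha}\ge8^{k\alpha}$, so that $N^{-kb}\le(8^kN)^{-\alpha b}$.

Given $n$, apply Lemma 3.2 with the largest $b$ such that $C_0(8^kN)^b\le n$. If there is no such $b\ge1$, use the zero network. By (3.1), the error in approximating $g$ is at most $(C_08^kN/n)^\alpha$.

Now put $\kappa=(C_08^kNn_0)^{-\alpha}$. For $n\ge n_0$, multiply the last layer by $\kappa$. For $n<n_0$, use the zero network. ∎

## 4 Error bounds for deterministic algorithms

From now on, $E=E(\varepsilon,d)$ denotes a quantity that is bounded in $d$ for each fixed $\varepsilon$ and satisfies $E\le\varepsilon^{-Cs}$ if $\ell^*<\infty$.

**Theorem 4.1.** *For $\varepsilon\le1/2$ and all $d$, we have $m_\infty^{\text{det}}(\varepsilon,d)\le E\ln(2d)$. The algorithm can be chosen to take its values in $U_d$.*

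*Proof.* Put $n=\lceil(32/\varepsilon)^{1/\alpha}\rceil$, $M=\lceil8\Lambda_n/\varepsilon\rceil$, $t=\min\{d,2n\}$ and $G=\{1/M,2/M,\dots,1\}$.

Draw $m=\lfloor tM^t\ln(dM)\rfloor+1$ independent uniform points from $G^d$. The probability that some pattern in $G^t$ is missed on some set of $t$ coordinates is at most $(dM)^te^{-m/M^t}<1$. Fix a set $X$ of at most $m$ points that misses no pattern.

For $f,f'\in U_d$, the function $f_n-f'_n$ depends on at most $t$ variables and is $2\Lambda_n$-Lipschitz. Hence

$$\|f-f'\|_\infty\le8n^{-\alpha}+\frac{2\Lambda_n}{M}+\max_X|f-f'|\le\frac\varepsilon2+\max_X|f-f'|.$$

The algorithm rounds the values on $X$ down to multiples of $\varepsilon/2$. It returns a fixed member of $U_d$ with the same rounded values, or $0$ if there is none. Its error is at most $\varepsilon$, and $m$ has the stated size. ∎

## 5 Hardness for deterministic and for non-adaptive algorithms

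**Theorem 5.1.** *Let $\#\in\{\text{ad-det},\text{MC}\}$, $\varepsilon\le\varepsilon_0$ and $d\ge d_0$.*

*(a) We have $m_1^\#(\varepsilon,d)\ge c\ln d$.*

*(b) If $\ell^*\ge3$, then $m_\infty^\#(\varepsilon,d)\ge\varepsilon^{-cs}\ln d$.*

The Monte Carlo case uses the following auxiliary result, which is proved in Appendix A.

**Proposition 5.2.** *There is $\tau>0$ such that, for all large $d$, some probability measure $\mu_d$ on $B_r^d$ has the following property. Let $\hat v$ be a measurable estimate of $v\sim\mu_d$ based on at most $\tau\ln d$ fixed linear functionals, or on at most $\tau\ln\ln d$ adaptively chosen ones. Then $\mathbb E\|v-\hat v\|_\infty\ge\tau$.*

*Proof of Theorem 5.1.* **Step 1 (Part (a)).** Consider fewer than $\log_2d$ points of $[0,1]^d$. By the pigeonhole principle, there are $i\ne j$ such that, at each of these points, $x_i$ and $x_j$ lie in the same half of $[0,1]$. Thus

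$$x_i-x_j\le1/2\quad\text{at all these points.} \tag{5.1}$$

Apply this to the points that a deterministic algorithm queries on the input $0$. The function $4^{-\alpha}\varrho(x_i-x_j-1/2)$ produces the same answers. It has four weights, belongs to $U_d$, and has $L^1$ norm $4^{-\alpha}/48$. This proves the deterministic case.

For the Monte Carlo case, take $f(x)=\langle v,x\rangle$ with $v\sim\mu_d$. Each sample is a linear functional of $v$. From the output $\hat f$, form

$$\hat v_j=4\int\hat f(x)\operatorname{sgn}(x_j-\tfrac12)\,dx,\qquad\text{so that}\qquad\|v-\hat v\|_\infty\le4\|f-\hat f\|_{L^1}. \tag{5.2}$$

Lemma 3.1(a) and Proposition 5.2 give the claim.

**Step 2 (Many disjoint regions).** Let $\kappa_0=2^{-1/r}$ and $\delta=8\varepsilon/\min\{\kappa_0,\tau\}$. Choose $n_0$ with $\boldsymbol\ell(n_0)\ge3$, and put

$$t=\min\big\{\lfloor d/2\rfloor,\ \lfloor(2\delta)^{-1/\alpha}/(16n_0)\rfloor\big\},\qquad Y=(4\delta\mathbb Z\cap[0,1])^t.$$

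For small $\varepsilon$ we have $t\ge\max\{1,cs\}$ and $|Y|\ge(4\delta)^{-t}\ge\varepsilon^{-t/2}$. Lemma 3.1(b) applies, and the regions

$$R_y=\{(z,x):\|z-y\|_1<2\delta\},\qquad y\in Y,$$

are disjoint.

**Step 3 (Part (b)).** Run a deterministic algorithm with $m<|Y|\log_2(d-t)$ samples on the input $0$. Some region $R_y$ contains fewer than $\log_2(d-t)$ of its points. Choose $i,j$ among the last $d-t$ coordinates so that (5.1) holds for these points. Then $f_{y,b,v}$, with $b=-\kappa_0/2$ and $v=\kappa_0(e_i-e_j)$, vanishes at all $m$ points. Its norm is $\delta\kappa_0/2>2\varepsilon$, so the error exceeds $\varepsilon$.

For the Monte Carlo case, take $f=f_{y,1,v}$ with $y$ uniform in $Y$ and an independent $v\sim\mu_{d-t}$. Fix a non-adaptive deterministic algorithm with $m\le\frac\tau2|Y|\ln(d-t)$ samples. At least half of the regions contain at most $\tau\ln(d-t)$ of its points. For each such $y$, the data are a function of that many fixed linear functionals of $v$.

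Since $f(y,e_j)=\delta(1+v_j)$, Proposition 5.2 bounds the average error for such a $y$ from below by $\delta\tau$. The overall average error is at least $\delta\tau/2>\varepsilon$.

In both cases at least $c\,\varepsilon^{-t/2}\ln d\ge\varepsilon^{-t/4}\ln d$ samples are needed. ∎

## 6 Error bounds for adaptive Monte Carlo algorithms

**Theorem 6.1.** *For $\varepsilon\le1/2$ and $d\ge16$,*

$$m_\infty^{\text{ad-MC}}(\varepsilon,d)\le E+\varepsilon^{-C}\omega(d).$$

The algorithm distributes the variables randomly into buckets, detects the buckets that matter, and then identifies one variable in each of them. Only the cost of the last task grows without bound in $d$. We first develop the tools for it.

### 6.1 A dimension-free gradient bound

**Lemma 6.2.** *Let $\ell^*<\infty$ and $g\in\Sigma_n$. Let the coordinates of $\gamma:[0,2\pi]\to\mathbb R^d$ be trigonometric polynomials of degree at most $D$. Then $[0,2\pi]$ splits into at most $(2D+1)^{\ell^*}n^{k^*}$ intervals, on each of which $g\circ\gamma=\lambda\circ\gamma$ for some affine, $\Lambda_n$-Lipschitz function $\lambda$.*

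*Proof.* For a neuron in layer $l$, let $P$ be the number of paths along nonzero weights that lead to it from layer $1$. For $l=1$ we set $P=1$. If $P=0$, the neuron and all its ancestors are constant.

If $P\ge1$, we claim that there is a partition into at most $(2D+1)^lP$ intervals on which neither its pre-activation nor that of any ancestor changes sign. By induction, the partitions of its predecessors have a common refinement with at most $(2D+1)^{l-1}P$ intervals. On each of these, the pre-activation is a trigonometric polynomial of degree at most $D$, so it changes sign at most $2D$ times. This proves the claim.

A path to the output is determined by the entries it uses in $A_2,A_4,\dots$. Hence there are at most $n^{k^*}$ such paths. On each interval of the final partition, we obtain $\lambda$ by replacing every ReLU by the identity or by zero. The bound $\Lambda_n$ follows as in Section 2.1. ∎

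Fix $J\subset[d]$ and $z\in[0,1]^d$. For $\phi$ in the torus $(\mathbb R/2\pi\mathbb Z)^J$, define $x(\phi)\in[0,1]^d$ by

$$x(\phi)_j=\tfrac12(1+\cos\phi_j)\ \ (j\in J),\qquad x(\phi)_j=z_j\ \ (j\notin J).$$

Write $\tilde f(\phi)=f(x(\phi))$. Expectations in the next lemma refer to a uniformly distributed $\phi$.

**Lemma 6.3.** *Let $\alpha>k^*$ and $f\in U_d$. Then $\tilde f\in W^{1,1}$, and the following hold.*

*(a) We have $\mathbb E\|\nabla\tilde f\|_2\le C$ and $\mathbb E\|\nabla\tilde f-\nabla\tilde f_n\|_2\le Cn^{k^*-\alpha}$.*

*(b) For fixed $d$,*

$$\mathbb E\,\Big|\frac{\tilde f(\phi+ha)-\tilde f(\phi)}h-\langle a,\nabla\tilde f(\phi)\rangle\Big|\longrightarrow0\qquad(h\downarrow0),$$

*uniformly in $f\in U_d$, $J$, $z$ and $a\in\{-d,\dots,d\}^J$.*

*Proof.* **Step 1 (A Bernstein inequality).** Let $g,g'\in\Sigma_n$ and $H=\tilde g-\tilde g'$. For $\sigma\in\{\pm1\}^J$, the curve $t\mapsto x(\phi+t\sigma)$ has degree at most one. By Lemma 6.2, the function $t\mapsto H(\phi+t\sigma)$ has at most $Cn^{k^*}$ intervals of monotonicity in $[0,2\pi]$. Its total variation is therefore at most $Cn^{k^*}\|H\|_\infty$.

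Averaging over $\phi$ and using translation invariance gives $\mathbb E|\langle\sigma,\nabla H\rangle|\le Cn^{k^*}\|H\|_\infty$. Now average over $\sigma$ and use Khintchine's inequality $\|v\|_2\le\sqrt2\,\mathbb E_\sigma|\langle\sigma,v\rangle|$. We obtain

$$\mathbb E\|\nabla H\|_2\le Cn^{k^*}\|H\|_\infty, \tag{6.1}$$

with $C$ independent of $d$.

**Step 2 (Part (a)).** Apply (6.1) to each term of

$$\tilde f-\tilde f_n=\sum_{j\ge0}\big(\tilde f_{2^{j+1}n}-\tilde f_{2^jn}\big).$$

The $j$-th term contributes at most $C(2^jn)^{k^*-\alpha}$. So the series converges in $W^{1,1}$, and the second bound follows. For the first bound, take $n=1$ and apply (6.1) to $H=\tilde f_1$ as well.

**Step 3 (Part (b)).** The $L^1$ norm of a difference quotient is at most that of the directional derivative. By (a), the part $\tilde f-\tilde f_n$ thus contributes at most $Cd^{3/2}n^{k^*-\alpha}$.

For the part $\tilde f_n$, apply Lemma 6.2 with $D=d$ to $u(t)=\tilde f_n(\phi+ta)$. If $[t,t+h]$ lies in one interval of the partition, the difference quotient of $u$ is within $hd^2\Lambda_n$ of $u'(t)$. The remaining $t\in[0,2\pi]$ have measure at most $h(2d+1)^{\ell^*}n^{k^*}$, and there the deviation is at most $2d\Lambda_n$.

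After averaging over $t$ and $\phi$, this part contributes $O(h)$, with a constant independent of $f,J,z,a$. Choose first $n$ large and then $h$ small. ∎

### 6.2 Identifying one variable

The next lemma is the search procedure of [IPW]. We include a proof because we need a version that tolerates small errors in the answers.

**Lemma 6.4.** *Let $K\ge1$, $d\ge16$ and $J\subset[d]$. There is a randomized procedure that adaptively asks for at most $C\ln\ln d$ values $\langle a,v\rangle$ of an unknown $v\in\mathbb R^J$, with $a\in\{-d,\dots,d\}^J$, and has the following property. If $0<\|v\|_2\le K|v_i|$ and all answers have error at most $|v_i|/(20d)$, then it outputs $i$ with probability at least $2^{-24}K^{-4}$.*

*Proof.* Put

$$u_0=\lceil4\log_2K\rceil+22,\qquad u_{l+1}=u_l+\lfloor u_l/4\rfloor,\qquad B_l=2^{\lfloor u_l/4\rfloor}.$$

Let $R$ be minimal with $2^{u_R}\ge4d$. Since $u_{l+1}\ge9u_l/8$, we have $R\le C\ln\ln d$. Also $B_l\le d$ for $l<R$.

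Let $J_0$ contain each index independently with probability $2^{-u_0}$. In round $l<R$, draw independent uniform signs $\sigma_j$ and labels $\lambda_j\in[B_l]$ for all $j\in J$. Ask for

$$y\approx\sum_{j\in J_l}\sigma_jv_j,\qquad y'\approx\sum_{j\in J_l}\lambda_j\sigma_jv_j.$$

Choose $\lambda\in[B_l]$ minimizing $|y'-\lambda y|$, and put $J_{l+1}=\{j\in J_l:\lambda_j=\lambda\}$. At the end, output an element of $J_R$ if there is one.

Condition on $i\in J_0$. Let $J_l^*$ consist of those $j\in J_0\setminus\{i\}$ that received the same label as $i$ in all rounds before $l$. Each $j\ne i$ lies in $J_l^*$ with probability $2^{-u_l}$. So in round $l$, the two sums

$$\sum_{j\in J_l^*}\sigma_jv_j,\qquad\sum_{j\in J_l^*}(\lambda_j-\lambda_i)\sigma_jv_j$$

have second moments at most $B_l^22^{-u_l}\|v\|_2^2\le2^{-u_l/2}K^2v_i^2$. By Chebyshev's inequality, the probability that one of them exceeds $|v_i|/8$ in modulus in some round is at most $128K^2\sum_l2^{-u_l/2}\le1/4$. Moreover, $J_R^*\ne\varnothing$ has probability at most $1/4$.

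Suppose that neither event occurs and that $J_l=J_l^*\cup\{i\}$. Then $|y|>|v_i|/2$ and $|y'-\lambda_iy|<|v_i|/4$, which forces $\lambda=\lambda_i$. By induction, $J_R=\{i\}$. The success probability is thus at least $2^{-u_0-1}$. ∎

For $x\in[0,1]^J$, let $f_J(x)$ be the value of $f$ at the point that equals $x$ on $J$ and $z$ elsewhere. For $t\in[0,1]$, we call $(J,z,t)$ an *$\eta$-witness* for $i\in J$ if

$$|f_J(t\mathbf 1_J)-f_J(0)|\ge\eta,\qquad\text{and}\qquad|f_J(x)-f_J(x')|\le\eta/10\ \text{ whenever }x_i=x_i'. \tag{6.2}$$

**Lemma 6.5.** *Let $\eta\le1/2$ and $d\ge16$. There is a randomized procedure that, given $(J,z,t)$, takes at most $\eta^{-C}\omega(d)$ samples of $f\in U_d$ and returns a list of at most $\eta^{-C}$ indices. If $(J,z,t)$ is an $\eta$-witness for $i$, then the list contains $i$ with probability at least $1/2$.*

*Proof.* **Case 1 ($\alpha>k^*$).** By (6.2), $\tilde f$ has oscillation at least $0.8\eta$ on every circle in the direction $\phi_i$. It is absolutely continuous on almost all of these circles, so

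$$\mathbb E|\partial_i\tilde f|\ge1.6\eta/(2\pi)\ge\eta/4.$$

By Lemma 6.3(a), we can choose $n\le\eta^{-C}$, independently of $f$, with $\mathbb E|\partial_i\tilde f-\partial_i\tilde f_n|\le\eta/8$. Since $|\partial_i\tilde f_n|\le\Lambda_n$, it follows that $\mathbb E\min\{|\partial_i\tilde f|,\Lambda_n\}\ge\eta/8$. Hence

$$\mathbb P\big(|\partial_i\tilde f|\ge\eta/16\big)\ge3\rho,\qquad\text{where }\rho:=\frac{\eta}{48\Lambda_n}\ge\eta^C.$$

By Lemma 6.3(a) and Markov's inequality, $\|\nabla\tilde f\|_2\le C/\rho$ except with probability $\rho$.

By Lemma 6.3(b) and a union bound, there is a step size $h=h(d,\eta)$ with the following property. Except with probability $\rho$, the difference quotients in all directions $a\in\{-d,\dots,d\}^J$ have error at most $\eta/(320d)$.

Draw $\phi$ uniformly and run the procedure of Lemma 6.4, answering its questions with these difference quotients. With probability at least $\rho$, its hypotheses hold for $v=\nabla\tilde f(\phi)$ and $K=16C/(\rho\eta)$. One run therefore finds $i$ with probability at least $\eta^{C}$. We list the outputs of $\lceil\eta^{-C}\rceil$ independent runs.

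**Case 2 ($\alpha\le k^*$).** Here we construct $K\ge2$ distinguishable values and read the index $i$ in base $K$. Put $\delta=\eta/(100K)$ and $n=\lceil(2/\delta)^{1/\alpha}\rceil$.

We first remove the other influential variables. By (6.2), comparing $f_J(t\mathbf 1_{J''})$ with $f_J(t\mathbf 1_J)$ and $f_J(0)$ decides whether a set $J''\subset J$ contains $i$. Starting from $J$, split the current set uniformly at random and keep the part containing $i$. Do this $\lceil\log_2(2n)\rceil$ times, and call the result $J'$.

Each $j\neq i$ survives with probability at most $1/(2n)$. So $J'\cap V_n\subset\{i\}$ with probability at least $1/2$. In that case $f_n$ provides a $\Lambda_n$-Lipschitz function $\psi$ with

$$|f_J(x)-\psi(x_i)|\le\delta\qquad\text{for all }x\text{ supported in }J'. \tag{6.3}$$

Put $\chi(u)=f_J(u\mathbf 1_{J'})$ and $y_a=\chi(0)+\frac aK(\chi(t)-\chi(0))$ for $a\in[K]$. These targets are at least $0.9\eta/K$ apart.

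For each $a$, run bisection on $[0,t]$, keeping $y_a$ between the values of $\chi$ at the two endpoints. By (6.3), after $\lceil\log_2(\Lambda_n/\delta)\rceil$ steps we have a point $u_a$ with $|\chi(u_a)-y_a|\le3\delta$.

If $x$ is supported in $J'$ and $x_i=u_a$, then $|f_J(x)-y_a|\le5\delta$, and this determines $a$. So one sample reveals any chosen base-$K$ digit of $i$: give each $j\in J'$ the value $u_a$ that encodes the corresponding digit of $j$.

Since $\ln\Lambda_n$ is polynomially bounded, the total cost is at most $(K/\eta)^{C_1}+\lceil\log_Kd\rceil$ for a constant $C_1$. The choice $K=\lceil(\ln d)^{1/(2C_1)}\rceil$ gives the claim. ∎

### 6.3 Proof of Theorem 6.1

**Step 1 (Buckets).** Put

$$n=\lceil(64/\varepsilon)^{1/\alpha}\rceil,\quad M=\lceil16\Lambda_n/\varepsilon\rceil,\quad\eta=\frac{\varepsilon}{8n},\quad n'=\lceil(40/\eta)^{1/\alpha}\rceil,\quad B=\lceil8(n+n')^2/\varepsilon\rceil.$$

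Draw a uniformly random map $\pi:[d]\to[B]$. Except with probability $\varepsilon/16$, it is injective on $V_n\cup V_{n'}$. We assume this in Steps 2 and 3.

Let $\mathcal W$ be the set of all $w\in\{0,1/M,\dots,1\}^B$ with at most $\min\{n,d\}$ nonzero entries. Sample $F(w):=f(w\circ\pi)$ for all $w\in\mathcal W$. This takes at most $(1+BM)^{\min\{n,d\}}\le E$ samples.

**Step 2 (Identifying variables).** Call $b\in[B]$ *active* if $|F(w)-F(w-w_be_b)|\ge\eta$ for some $w\in\mathcal W$.

Changing only variables outside $V_{n'}$ changes $f$ by at most $4(n')^{-\alpha}\le\eta/10$. So for an active $b$, the bucket $\pi^{-1}(b)$ contains exactly one element $i_b$ of $V_n\cup V_{n'}$, and $(\pi^{-1}(b),w\circ\pi,w_b)$ is an $\eta$-witness for $i_b$.

For each active $b$, run the procedure of Lemma 6.5 independently $\lceil\log_2(16B/\varepsilon)\rceil$ times. Let $V$ be the union of $\{1\}$ and all the lists. This takes at most $\varepsilon^{-C}\omega(d)$ samples, and $|V|\le\min\{d,\varepsilon^{-C}\}$. Except with probability $\varepsilon/16$, the set $V$ contains every $i_b$. In that case $\pi(j)$ is inactive for each $j\in V_n\setminus V$.

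**Step 3 (Discarding the other variables).** Given $x\in[0,1]^d$, choose $w\in\mathcal W$ with $|w_{\pi(j)}-x_j|\le1/M$ for all $j\in V_n$. Obtain $w'$ from $w$ by setting the entries $\pi(j)$, $j\in V_n\setminus V$, to zero one at a time. These buckets are inactive, so $|F(w)-F(w')|\le n\eta=\varepsilon/8$.

Comparison with $f_n$ shows that $|f(x)-F(w)|$ and $|f(P_Vx)-F(w')|$ are both at most $4n^{-\alpha}+\Lambda_n/M\le\varepsilon/8$. Therefore $\|f-f\circ P_V\|_\infty\le3\varepsilon/8$.

**Step 4 (Completing the proof).** Apply Theorem 4.1 with accuracy $\varepsilon/4$ to $f\circ P_V\in U_{|V|}$. Since $|V|\le\min\{d,\varepsilon^{-C}\}$, this takes at most $E$ samples.

The error is at most $5\varepsilon/8$ except with probability $\varepsilon/8$, and it never exceeds $2$. Its expectation is thus less than $\varepsilon$. ∎

## 7 Hardness for adaptive Monte Carlo algorithms

**Theorem 7.1.** *Let $\varepsilon\le\varepsilon_0$ and $d\ge d_0$.*

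*(a) We have $m_1^{\text{ad-MC}}(\varepsilon,d)\ge c\ln\ln d$.*

*(b) If $\alpha<k^*$, then $m_1^{\text{ad-MC}}(\varepsilon,d)\ge c\ln d/\ln\ln d$.*

*(c) If $\ell^*\ge3$, then $m_\infty^{\text{ad-MC}}(\varepsilon,d)\ge\varepsilon^{-cs}$.*

For (b), we fill all entries of the table in Section 3.2 independently and uniformly. The number $2^j$ of states on level $j$ is small enough for Lemma 3.2. The next lemma shows that it is also large enough to keep an algorithm from exploiting the repetitions in $g$.

**Lemma 7.2.** *For each $m\ge2$ there is a set $\mathcal Y_m\subset\mathbb R^m$ with $|\mathcal Y_m|\le m^{C_Nm}$, where $C_N$ depends only on $N$, such that the following holds. For every deterministic adaptive choice of $m$ points in $[0,1]$, the vector of values of the random function $g$ at these points lies in $\mathcal Y_m$ with probability at least $3/4$.*

*Proof.* **Step 1 (Reading the table on demand).** We may assume that all points are less than $1$, because $g=1$ on $[1-\frac1{4N},1]$.

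To evaluate $g(x)$, start on level $0$. If $x$ lies in cell $a_j$ of an interval of level $j$ with state $q$, read the entry $(j,q,a_j)$. Continue to level $j+1$ if $x$ lies in the quarter named by this entry, and stop otherwise. If the evaluation stops on level $R$, then

$$g(x)=\sum_{j=0}^Ra_jN^{-j-1}+\sigma N^{-R-1},$$

where $\sigma=0$ if $x$ lies to the left of that quarter, and $\sigma=1$ otherwise. It therefore suffices to count the digit strings $(a_0,\dots,a_R)$ together with the bits $\sigma$.

**Step 2 (Two likely events).** When an entry is read for the first time, its content is uniform and independent of everything read before. So the evaluation stops there with conditional probability at least $1/2$. The expected number of distinct entries read in all $m$ evaluations is thus at most $2m$. With probability at least $7/8$, this number is at most $16m$.

Say that level $j$ has a *collision* if two distinct entries read on this level contain the same state $q'$. At most $m$ entries are read on each level, so a collision on level $j$ has probability at most $\binom m22^{-j-1}$. Put $j_0=\lceil\log_2(4m^2)\rceil$. With probability at least $7/8$, no level $j\ge j_0$ has a collision.

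**Step 3 (Counting).** Assume that both events occur. Suppose two evaluations read the same entry on a level $j>j_0$. Then the entries they read on level $j-1$ contain the same state, so these entries coincide as well. By induction, the two evaluations have the same digits $a_{j_0},\dots,a_j$.

Consequently, each digit string consists of three consecutive parts, some of which may be empty:

1. its digits on the levels below $j_0$;
2. a block copied from the same positions of one earlier string;
3. digits that belong to entries read for the first time.

Each string has length at most $16m$, and the third parts have total length at most $16m$. For each string, specify its length, its bit $\sigma$, its first part, the earlier string, and the length of the copied block. Then specify all the third parts. The number of possible descriptions is at most

$$\big(2m\,(17m)^2N^{j_0}\big)^mN^{16m}\le m^{C_Nm}.$$

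Let $\mathcal Y_m$ be the set of value vectors they describe. It does not depend on how the points are chosen. ∎

*Proof of Theorem 7.1.* (a) Take $f(x)=\langle v,x\rangle$ with $v\sim\mu_d$. The claim follows from (5.2) and the adaptive case of Proposition 5.2.

(b) Take $f(x)=\kappa g(x_I)$ as in Lemma 3.3, with a random table and an independent uniform index $I\in[d]$. Fix a deterministic adaptive algorithm with $m\ge2$ samples, where $m^{C_Nm}\le d/4$.

Given $I$, the algorithm evaluates $g$ at $m$ adaptively chosen points. By Lemma 7.2, its output therefore lies in a fixed set $\mathcal O$ of at most $d/4$ functions with probability at least $3/4$.

For $i\ne j$ we have $\|x_i-x_j\|_{L^1}=1/3$. So each member of $\mathcal O$ is at distance less than $\kappa/6$ from at most one of the functions $\kappa x_i$. The probability that $I$ is one of these indices is at most $1/4$.

With probability at least $1/2$, the output is thus at distance at least $\kappa/6$ from $\kappa x_I$. By (3.1), it is then at distance at least $\kappa/6-\kappa/24=\kappa/8$ from $f$. The average error is at least $\kappa/16$. Finally, the condition on $m$ holds for $m=\lfloor c\ln d/\ln\ln d\rfloor$.

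(c) Use $\delta$ and $Y$ from the proof of Theorem 5.1, and take $f=\pm f_{y,1,0}$ with a uniform sign and a uniform $y\in Y$. On the input $0$, a deterministic algorithm with $m\le|Y|/2$ samples misses at least half of the regions $R_y$. For such $y$, it returns the same output for both signs. Since $\|f\|_\infty=\delta$, its average error is at least $\delta/2>\varepsilon$. ∎

## Appendix A. Proof of Proposition 5.2

In this appendix the constants depend only on $r$, unless a subscript indicates otherwise. Fix $q\in(0,r)$ and put $\nu=q/2$.

Let $S_1,\dots,S_d$ be independent positive $\nu$-stable variables, so that $\mathbb Ee^{-uS_j}=e^{-u^\nu}$. Let $\xi_1,\dots,\xi_d$ be independent standard Gaussians, independent of $S$, and put $Z_j=\sqrt{S_j}\,\xi_j$. We use the following standard facts [ST, Chapter 1].

- For $w_j\ge0$, the sum $\sum_jw_jS_j$ has the law of $(\sum_jw_j^\nu)^{1/\nu}S_1$.
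- We have $\mathbb P(S_1>u)\asymp\min\{1,u^{-\nu}\}$, and $\mathbb ES_1^a<\infty$ for all real $a<\nu$.
- The $Z_j$ are symmetric $q$-stable, have bounded densities, and satisfy $\mathbb P(|Z_j|>u)\asymp\min\{1,u^{-q}\}$.

We write $\mathrm I$ for mutual information, and $\mathbb E_\otimes$ for expectation under the product of the marginal laws. The Donsker–Varadhan inequality [PoW] states that, for $\Phi\ge0$,

$$\mathbb E\,\Phi(X,Y)\le\mathrm I(X;Y)+\ln\mathbb E_\otimes e^{\Phi(X,Y)}. \tag{A.1}$$

In particular, an event that has probability at most $\beta<1$ under the product law has true probability at most

$$\frac{\mathrm I(X;Y)+\ln2}{\ln(1/\beta)}. \tag{A.2}$$

**Step 1 (Reduction to a search problem).** We prove below that there is $c>0$ with the following property. For each fixed $u>0$ and all large $d$, any index $\jmath$ computed from at most $c\ln d$ fixed, or $c\ln\ln d$ adaptive, linear functionals of $Z$ satisfies

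$$\mathbb P\big(|Z_\jmath|>ud^{1/q}\big)\le1/4. \tag{A.3}$$

To deduce the proposition, put $v=Z/(Rd^{1/q})$. Since $q<r$,

$$\mathbb P(v\notin B_r^d)\le\sum_j\mathbb E\min\{1,|v_j|^r\}\le CR^{-q}\le1/8$$

for a large constant $R$. For a small constant $u$ and all large $d$, the tail estimate gives $\mathbb P(\|v\|_\infty\le3u/R)\le1/8$.

Let $\jmath$ maximize $|\hat v_j|$. With probability at least $1/2$, we have $v\in B_r^d$, $\|v\|_\infty>3u/R$ and $|v_\jmath|\le u/R$. On this event $\|v-\hat v\|_\infty\ge u/R$. So we can take for $\mu_d$ the law of $v$ conditioned on $B_r^d$, and $\tau=\min\{c,u/(2R)\}$.

**Step 2 (Fixed functionals).** We may assume that the measurement matrix $A\in\mathbb R^{m\times d}$ has rank $m$. Write $Z=Z'+Z''$, where $Z'$ and $Z''$ are independent copies of $2^{-1/q}Z$. The vector $AZ$ has a bounded density and a finite logarithmic moment, so its differential entropy $\mathrm h$ is finite. By scaling,

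$$\mathrm I(Z';AZ)=\mathrm h(AZ)-\mathrm h(AZ'')=(m/q)\ln2.$$

Under the product law, the event $|Z'_\jmath|>ud^{1/q}/2$ has probability at most $C_u/d$. By (A.2), its true probability is at most $1/8$ if $m\le(q/16)\ln d$ and $d$ is large. The same holds for $Z''$, and (A.3) follows.

**Step 3 (Comparing two random norms).** Put $|a|_S^2=\sum_jS_ja_j^2$, and let $S'$ be an independent copy of $S$. For a fixed subspace $X\subset\mathbb R^d$ of dimension $t$, let $D(X)\ge1$ be the least number $D$ with $D^{-1}|a|_{S'}\le|a|_S\le D|a|_{S'}$ on $X$. We claim that

$$\mathbb E\,D(X)^\nu\le C\sqrt t. \tag{A.4}$$

Put $w_j=\sup_{a\in X\setminus\{0\}}a_j^2/|a|_{S'}^2$. Expanding in an orthonormal basis of $X$ for $|\cdot|_{S'}$ shows that $\sum_jS_j'w_j=t$.

If $w_j\ne0$, then $1/w_j=S_j'+b_j$, where

$$b_j=\inf\Big\{\sum_{l\ne j}S_l'a_l^2:\ a\in X,\ a_j=1\Big\}$$

is independent of $S_j'$. For every $b\ge0$,

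$$\mathbb E(S_1+b)^{-\nu}\le C\min\{1,b^{-\nu}\}\le C\,\mathbb P(S_1>b)\le C\,\mathbb E\frac{S_1}{S_1+b}.$$

Hence $\mathbb E\sum_jw_j^\nu\le C\,\mathbb E\sum_jS_j'w_j=Ct$.

On $X$ we have $|a|_S^2\le(\sum_jS_jw_j)\,|a|_{S'}^2$. By stability,

$$\mathbb E\Big(\sum_jS_jw_j\Big)^{\nu/2}=\mathbb ES_1^{\nu/2}\cdot\mathbb E\Big(\sum_jw_j^\nu\Big)^{1/2}\le C\sqrt t.$$

Exchanging $S$ and $S'$ completes the proof of (A.4).

**Step 4 (Adaptive functionals).** Let $Y_t=\langle a_t,Z\rangle$, where $a_t$ is a function of $Y_{<t}=(Y_1,\dots,Y_{t-1})$. We may assume that the $a_t$ are linearly independent, since a dependent functional has a known value and can be replaced. Take $S'$ independent of $(S,\xi)$, and put

$$X_t=\operatorname{span}(a_1,\dots,a_t),\qquad D=D(X_t),\qquad I_t=\mathrm I(S;Y_1,\dots,Y_t).$$

Apply (A.1) to $S$ and the pair $(Y_{<t},S')$, and use (A.4). This gives

$$\nu\,\mathbb E\ln D\le I_{t-1}+\ln(C\sqrt t). \tag{A.5}$$

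Let $b$ be the $t$-th Gram–Schmidt vector of $a_1,\dots,a_t$ for $|\cdot|_{S'}$, and put $W=\langle b,Z\rangle$. Given $(Y_{<t},S')$, the variable $W$ is an invertible affine function of $Y_t$. By the chain rule,

$$I_t-I_{t-1}=\mathrm I(S;W\mid Y_{<t},S').$$

Next let $e_1,\dots,e_t$ be the Gram–Schmidt vectors for $|\cdot|_S$, and put $G_l=\langle e_l,Z\rangle$. Conditionally on $S$, the vector $Z$ is Gaussian. Hence $G_l$ is standard normal conditionally on $(S,S',Y_{<l})$.

We have $W=\sum_l\langle b,e_l\rangle_S\,G_l$, so $|W|\le D\|G\|_2$. The modulus of the coefficient of $G_t$ is the $|\cdot|_S$-distance from $b$ to $X_{t-1}$, which is at least $1/D$. The conditional density of $W$ given $(S,S',Y_{<t})$ is therefore at most $D$.

Conditional mutual information is at most the mean relative entropy with respect to any fixed law. Taking the Cauchy law, we obtain

$$I_t-I_{t-1}\le\mathbb E\ln D+\mathbb E\ln\big(\pi(1+W^2)\big)\le3\,\mathbb E\ln D+\ln\big(\pi(1+t)\big).$$

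Together with (A.5), this gives $I_t\le(1+3/\nu)I_{t-1}+Ct$. Since $I_0=0$, we get $I_m\le C^m$. So $I_m\le\sqrt{\ln d}$ if $m\le c\ln\ln d$ with $c$ small.

Under the product law, the event $S_\jmath>d^{1/q}$ has probability at most $Cd^{-1/2}$. By (A.2), its true probability tends to zero. Outside this event, $|Z_\jmath|>ud^{1/q}$ forces $\max_j|\xi_j|>ud^{1/(2q)}$, and the probability of this also tends to zero. This proves (A.3). ∎
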